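# Modified Barrier Functions in Linear Programming without Nondegeneracy

Claude

*Autonomous unpublished manuscript*

**Abstract:**

We study the Modified Barrier Function (MBF) method for any Linear Programming (LP) problem with a nonzero right-hand side and a nonempty bounded solution set.

For every penalty parameter $k>0$ and every positive vector of multipliers, one update multiplies the distance to the dual optimal set by at most $c/k$. We find the smallest such $c$ for each LP. Polyak's basic theorem gives an estimate of this form for nondegenerate problems, large $k$ and restricted multipliers. Its primal part, measured from a strictly complementary dual solution, extends to all positive multipliers if and only if the primal solution is unique.

For arbitrary positive parameters $k_1,k_2,\dots$, the dual error after $s$ steps has exact order $\prod_{t\le s}(1+k_t\sigma)^{-1}$, where $\sigma$ is an explicit characteristic of the primal optimal face. The constants depend only on the LP and the initial multipliers. For nondecreasing parameters and $s\ge2$, the primal error has the same upper bound.

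With a fixed parameter, after finitely many exact steps, one Newton step per update retains this rate. An example shows that the constant in the primal bound can be doubly exponential in the input length.

**Keywords:** Modified Barrier Functions, degeneracy, global estimate, exact rate, condition number

## 1. Introduction

The MBF method [12], [13] alternates the minimization of a weighted shifted logarithmic barrier with an update of the weights $u$. Its LP theory rests on Theorem 1 of Polyak [12], by which the minimizer $\hat x$ and the new multipliers $\hat u$ satisfy

$$\max\{\|\hat x-x^*\|,\|\hat u-u^*\|\}\le ck^{-1}\|u-u^*\|.\tag{1}$$

That theorem has three restrictions. The LP and its dual must be nondegenerate. The parameter $k$ must be large. The vector $u$ must lie within $\delta k$ of $u^*$, for a small unspecified $\delta$, with its active components bounded away from zero.

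Later work established convergence in the degenerate case (see [7], [9], [15]). The closest results are those of Powell [16] and of Iusem and Teboulle [8]. For a fixed parameter, Powell proved R-linear convergence and identified the primal limit as a Chebyshev center of the optimal face. Iusem and Teboulle obtained linear and superlinear rates for entropy-like proximal methods in LP. Related asymptotics are known for exponential and Bregman methods (see [1], [2], [18]). These results describe the tail of a given trajectory.

In this paper we prove estimates that are uniform in the parameters. We assume only a nonzero right-hand side and a nonempty bounded primal solution set.

Theorem 1 removes all three restrictions from the dual part of (1), and its constant is the best possible for every individual LP. It also settles the primal part. An extension to problems in which just one of the two solutions is unique is announced without proof in [12]. We show that the primal part extends precisely when the *primal* solution is unique.

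Theorem 2 gives the order of every multiplier at every step, with one constant for all parameter sequences. For nondecreasing parameters it recovers the primal rate along the trajectory, even where the one-step estimate is false. For a constant parameter the limit point is Powell's, and the asymptotic ratio can be read off from it. What we add are the two-sided bounds and their uniformity.

Theorem 3 gives a "hot start" without nondegeneracy: eventually one Newton step per update is enough. Results of this type are known for primal-dual nonlinear rescaling under the standard second order conditions [14]. Newton complexity bounds for a different, proximally regularized, method are given in [11].

Several tools are borrowed. The Kullback–Leibler distance serves as a Lyapunov function in [7], [15]. Lemma 1 is a standard circuit argument (see [4]), Lemma 2a) is a form of Kohlberg's criterion [10], and the boundedness of weighted least squares solutions goes back to Dikin [3]. Splitting the variables into levels follows [1], [16], [19].

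## 2. MBF for a General LP Problem

Let $A$ be an $m\times n$ matrix of rank $m$, and put $W=\ker A$ and $Q=\{x:Ax=q\}$. We consider the dual pair

$$X^*=\operatorname{Argmin}\{(p,x)\mid x\in Q,\ x\ge0\},\tag{2}$$

$$\max\{(q,v)\mid u=p-A^Tv\ge0\}.\tag{3}$$

The vector $v$ is an affine function of $u$, so we work with $u$ alone. The dual feasible set is $U=(p+W^\perp)\cap\mathbb R^n_+$, and $U^*$ is the dual optimal set.

All norms and distances are $\ell_1$, and $d(u)=\operatorname{dist}(u,U^*)$. Products and quotients of vectors are componentwise, $e=(1,\dots,1)$, and $x^-=\max\{-x,0\}$. The MBF is

$$F(x,u,k)=(p,x)-k^{-1}\sum_{i=1}^nu_i\ln(kx_i+1),\qquad x\in Q,\quad e+kx>0 .$$

Our only assumption is

$$X^*\text{ is nonempty and bounded, and }q\ne0.\tag{4}$$

Boundedness is necessary for the method to be defined, since for $u>0$ the function $F$ tends to $-\infty$ along any ray in $X^*$. By LP duality, (4) implies that $U$ contains a vector $\tilde u>0$. The condition $q\neq0$ excludes only the trivial case $U^*=U$.

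By the Goldman–Tucker theorem [5], the indices split into sets $B\neq\emptyset$ and $N$ such that

$$X^*=\{x\in Q:x\ge0,\ x_N=0\},\qquad U^*=\{u\in U:u_B=0\},$$

and some optimal pair has $x_B>0$ and $u_N>0$. We put

$$\sigma=\max_{x\in X^*}\ \min_{i\in B}x_i>0 .$$

For $u=p-A^Tv\in U$, the dual gap $G(u)=(q,v^*)-(q,v)$ satisfies

$$G(u)=(u-u^*,x)\qquad\text{for all }x\in Q,\ u^*\in U^*.\tag{5}$$

In particular $G(u)=(u,x^*)$ for $x^*\in X^*$, and $G(u)\ge\sigma\|u_B\|$. We define

$$c=\sup\{d(u)/G(u):u\in U\setminus U^*\}.\tag{6}$$

A nonzero vector of a subspace is *elementary* if its support is minimal. A vector $g$ *conforms* to $h$ if $g_ih_i>0$ whenever $g_i\ne0$. Every vector of a subspace is a sum of elementary vectors that conform to it [17].

Let $\kappa$ be the maximum of $\|g\|/|g_i|$ over all elementary vectors $g$ of $W$ or $W^\perp$ and all $i$ with $g_i\neq0$. This number depends only on $A$.

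**Lemma 1.**

a) Let $h$ belong to $W$ or to $W^\perp$. If $J$ meets the support of every elementary vector of that subspace conforming to $h$, then $\|h\|\le\kappa\|h_J\|$.

b) For $u\in U$ we have $\|u_B\|\le d(u)\le\kappa\|u_B\|$. Hence $c\le\kappa/\sigma$.

c) For $x\in Q$ we have $\operatorname{dist}(x,X^*)\le\kappa(\|x_N\|+\|x_B^-\|)$. The last term can be omitted if $X^*$ is a single point.

**Proof.** a) For a conforming decomposition $h=\sum g^\nu$ we have $\|h\|=\sum\|g^\nu\|\le\kappa\sum\|g^\nu_J\|=\kappa\|h_J\|$.

b) The lower bound is clear. Let $u^*\in U^*$ be nearest to $u$, and let an elementary $g$ conform to $u-u^*$. If $g_B=0$, then $u^*+tg$ is a nearer point of $U^*$ for small $t>0$. So a) applies with $J=B$.

c) Let $x^*\in X^*$ be nearest to $x$, and put $J=N\cup\{i\in B:x_i<0=x^*_i\}$. If an elementary $g$ conforms to $x-x^*$ and $g_J=0$, then $x^*+tg$ is a nearer point of $X^*$ for small $t>0$. So a) applies. If $X^*$ is a point, then $x_B^*>0$ and $J=N$. ∎

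## 3. The Global Basic Theorem

In this section we estimate one update. Algebraic identities take the place of the implicit function theorem used in [12], so no localization is needed.

**Theorem 1.** Let (4) hold. Then for every $k>0$ and $u^*\in U^*$ the following statements are true.

1) For every $u>0$ the function $F(\cdot,u,k)$ has a unique minimizer $\hat x$. The pair $\hat x$, $\hat u=u/(e+k\hat x)$ is characterized by

$$\hat x\in Q,\qquad \hat z:=e+k\hat x>0,\qquad \hat u\in U,\qquad \hat u\hat z=u.\tag{7}$$

2) For every $u>0$,

$$G(\hat u)\le k^{-1}\sum_{i=1}^n\left(\sqrt{u_i}-\sqrt{u_i^*}\right)^2,\tag{8}$$

$$d(\hat u)\le ck^{-1}d(u).\tag{9}$$

3) We have $\sup_{u>0}d(\hat u)/d(u)\ge c/(c+k)$. Thus no constant smaller than $c$ makes (9) valid for all large $k$.

4) For every $u>0$,

$$\sum_{i=1}^nu_i^*|\hat x_i|\le(1+\kappa)k^{-1}\|u-u^*\|.\tag{10}$$

Suppose that $u_i^*\ge\varepsilon>0$ for $i\in N$. If either $X^*$ is a single point or $\min_{i\in B}u_i\ge d(u)/(k\sigma)$, then

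$$\operatorname{dist}(\hat x,X^*)\le\kappa(1+\kappa)\varepsilon^{-1}k^{-1}\|u-u^*\|.\tag{11}$$

5) If $X^*$ is not a single point, there are vectors $u>0$ arbitrarily close to $u^*$ for which $\operatorname{dist}(\hat x,X^*)\ge1/(2k)$.

**Proof.** 1) On $Q$ the functions $(p,x)$ and $(\tilde u,x)$ differ by a constant. Each function $\tilde u_ix_i-k^{-1}u_i\ln(kx_i+1)$ is strictly convex and tends to $+\infty$ at both ends of its domain. So the minimizer exists and is unique, and (7) is its optimality condition.

2) By (5) and (7),

$$kG(\hat u)=\sum_i\left(\frac{u_i}{\hat z_i}-u_i^*\right)(\hat z_i-1)=\sum_i\left(u_i+u_i^*-\frac{u_i}{\hat z_i}-u_i^*\hat z_i\right).\tag{12}$$

Since $u_i/\hat z_i+u_i^*\hat z_i\ge2\sqrt{u_iu_i^*}$, we obtain (8). Now use $(\sqrt a-\sqrt b)^2\le|a-b|$ and minimize over $u^*$. This gives $kG(\hat u)\le d(u)$, and (9) follows from (6).

3) Take $x^*\in X^*$ and a positive $w\in U$, and put $u=w(e+kx^*)$. By (7), $\hat u=w$. Also $\|u-w\|=kG(w)$, so

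$$\frac{d(\hat u)}{d(u)}\ge\frac{d(w)}{d(w)+kG(w)} .$$

Positive vectors are dense in $U$, so the supremum of the right side is $c/(c+k)$.

4) Fix $x^*\in X^*$, and put $r=u-u^*$, $h=\hat u-u^*\in W^\perp$ and $f=\hat x-x^*\in W$. From (7) and $u^*x^*=0$ we get two identities:

$$(e+kx^*)h+k\hat uf=r,\qquad \hat zh+ku^*\hat x=r .$$

Let $J=\{i:h_if_i\ge0\}$. The first identity gives $|h_i|\le|r_i|$ on $J$. An elementary $g\in W^\perp$ that conforms to $h$ and vanishes on $J$ would have $(g,f)<0$, which is impossible. Lemma 1a) therefore gives $\|h\|\le\kappa\|r\|$.

By (5),

$$k(u^*,\hat x)\le k(\hat u,\hat x)=\sum_i(u_i-\hat u_i)=\sum_i(r_i-h_i).$$

If $\hat x_i<0$, then $0<\hat z_i<1$, and the second identity gives $ku_i^*|\hat x_i|=\hat z_ih_i-r_i$. Adding twice these terms to the last inequality, we find

$$k\sum_iu_i^*|\hat x_i|\le\sum_{\hat x_i\ge0}(r_i-h_i)+\sum_{\hat x_i<0}\big((2\hat z_i-1)h_i-r_i\big)\le\|r\|+\|h\|.$$

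This proves (10). If $X^*$ is a point, (11) follows from Lemma 1c). In the other case, $\hat u_i\le G(\hat u)/\sigma\le d(u)/(k\sigma)\le u_i$ for $i\in B$. Hence $\hat x_B\ge0$, and Lemma 1c) applies again.

5) The affine hull of $X^*$ contains a line through a point of the bounded set $X^*$. On this line there is a point $x$ with $\min_ix_i=-1/(2k)$, and $x_N=0$. Let positive vectors $w\in U$ tend to $u^*$, and put $u=w(e+kx)$. Then $\hat x=x$ by (7), and $u\to u^*$ because $u^*x=0$. ∎

**Remark 1.** If both solutions are unique, (9) and (11) give (1) for all $u>0$ and $k>0$, with explicit constants. The proofs of (8)–(10), and of (11) for a unique primal solution, use only (7). So these estimates also hold for $u\ge0$ whenever the minimum of $F$ is attained.

**Remark 2.** The primal objective error at $\hat x$ is $(u^*,\hat x)$. By (10), its absolute value is at most $(1+\kappa)k^{-1}d(u)$, with no uniqueness assumption.

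## 4. Exact Rate of the Primal MBF Methods

Given $u^0>0$ and positive parameters $k_1,k_2,\dots$, the MBF method is

$$x^s=\operatorname{argmin}_xF(x,u^{s-1},k_s),\qquad u^s=u^{s-1}/(e+k_sx^s).\tag{13}$$

By Theorem 1.5), the primal error cannot in general be bounded by iterating a one-step estimate. We shall control the relative sizes of the vanishing multipliers instead.

Let $\bar x\in X^*$ be a point whose components, sorted increasingly, form the lexicographically largest vector. It exists by compactness. Let $\sigma_1<\dots<\sigma_l$ be its distinct positive components, so that $\sigma_1=\sigma$, and put $\sigma_0=0$. Define

$$I_j=\{i:\bar x_i=\sigma_j\},\qquad \pi_j(s)=\prod_{t=1}^s(1+k_t\sigma_j).$$

We call $I_j$ the $j$-th *level*. The level $I_0=N$ may be empty.

**Theorem 2.** Let (4) hold and $u^0>0$. There is a constant $C$, depending only on the LP and $u^0$, such that the following statements are true for every sequence of positive parameters.

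1) For all $i$ and $s\ge0$,

$$C^{-1}\le u_i^s\prod_{t=1}^s(1+k_t\bar x_i)\le C.\tag{14}$$

2) For $s\ge1$,

$$C^{-1}\prod_{t=1}^s(1+k_t\sigma)^{-1}\le d(u^s)\le C\prod_{t=1}^s(1+k_t\sigma)^{-1}.\tag{15}$$

3) For $s\ge2$,

$$\|x^s_N\|\le \frac{C}{\pi_1(s)},\qquad\|x^s-\bar x\|\le C\max_{0\le j<l}\frac{\pi_j(s)}{\pi_{j+1}(s)}.\tag{16}$$

4) If the parameters are nondecreasing, then for $s\ge2$,

$$\operatorname{dist}(x^s,X^*)\le C\prod_{t=1}^s(1+k_t\sigma)^{-1}.\tag{17}$$

We need some notation and one lemma. Let $f[j]$, $f[<j]$, $f[>j]$ and $f[\ge j]$ denote the vector $f$ with all components outside the indicated levels replaced by zero. Put

$$W_j=\{h\in W:h[<j]=0\},\qquad\Lambda_j=\{\lambda\ge0:\lambda=\lambda[j],\ \lambda-p\perp W_j\}.$$

Then $\Lambda_0=U^*$. For $j\ge1$ we have $p\perp W_j$, because $(p,h)=(u^*,h)=0$ on $W_j$.

**Lemma 2.**

a) $\Lambda_j$ contains a vector that is positive on $I_j$.

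b) For every $f\in W$ there is $h\in W_j$ with $\|f-h\|\le C\|f[<j]\|$.

c) Let $f\in W$ and $g\perp W_j$. Suppose that $g_i=\omega_i(f_i+\eta_i)$ and $\Gamma^{-1}\le\omega_i\le\Gamma$ for $i\in I_j$. Then

$$\|f[j]\|\le C\big(\|f[<j]\|+\|\eta\|+\|g[>j]\|\big).$$

The constants depend only on the LP and, in c), on $\Gamma$.

**Proof.** a) For $j=0$ this is the Goldman–Tucker theorem. Let $j\ge1$. By Stiemke's theorem of the alternative, if no such vector exists then some $h\in W_j$ has $0\ne h[j]\ge0$. For small $t>0$ the point $\bar x+th$ is then optimal and lexicographically larger than $\bar x$, a contradiction.

b) The linear map $f\mapsto f[<j]$ on $W$ has kernel $W_j$, and it has a bounded right inverse on its range.

c) Take $h$ from b). In the same way we can choose $h'\in W_j$ with $h'[j]=h[j]$ and $\|h'\|\le C\|h[j]\|$. The equation $(g,h')=0$ reads

$$\sum_{i\in I_j}\omega_ih_i^2=-\sum_{i\in I_j}\omega_ih_i(f_i-h_i+\eta_i)-(g[>j],h').$$

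Hence $\|h[j]\|\le C(\|f-h\|+\|\eta\|+\|g[>j]\|)$, and c) follows. ∎

**Proof of Theorem 2.** Below $C,\alpha,\beta$ are positive constants that depend only on the LP and $u^0$. They may change from line to line. We put $b_s=\min\{k_s,1\}$ and $\tau_s=b_1+\dots+b_s$.

*Step 1: rough bounds.* Let $s\ge2$. Then $k_su^sx^s=u^{s-1}-u^s\in W^\perp$. So every elementary vector of $W$ conforming to $x^s-\bar x$ has an index in its support with $(x_i^s-\bar x_i)x_i^s\le0$. At such an index $|x_i^s-\bar x_i|\le\bar x_i$. Lemma 1a) gives

$$\|x^s-\bar x\|\le\kappa\|\bar x\|,\qquad s\ge2 .$$

By (5), $G(u^{s-1})-G(u^s)=k_s(u^sx^s,x^s)\ge0$. The proof of (9) gives $k_sG(u^s)\le cG(u^{s-1})$. Together,

$$(1+k_s)G(u^s)\le(1+\min\{k_s,c\})\,G(u^{s-1}),\qquad s\ge2 .$$

For the first step put $z^1=e+k_1x^1$. Identity (12) says that

$$k_1G(u^1)+\|u^1\|+(u^*,z^1)=\|u^0\|+\|u^*\|,$$

and (5) gives $(\tilde u-u^*,z^1)=(\tilde u-u^*,e)+k_1G(\tilde u)$. Hence $(1+k_1)G(u^1)\le C$ and $\|z^1\|\le C(1+k_1)$.

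For $i\in B$ these bounds yield

$$C^{-1}\prod_{t\le s}(1+Ck_t)^{-1}\le u_i^s\le C\exp(C\tau_s)\prod_{t\le s}(1+k_t)^{-1}.$$

For fixed $a,a'>0$, the quantity $|\ln\frac{1+ka}{1+ka'}|$ is at most a constant times $\min\{k,1\}$. Therefore

$$|\ln(\pi_j(s)u_i^s)|\le C(1+\tau_s),\qquad i\in B,\quad j\ge1,\quad s\ge0 .\tag{18}$$

*Step 2: a Lyapunov inequality on each level.* Fix $j$ and put

$$w^s=\pi_j(s)u^s[\ge j],\qquad\mu_s=\|w^s[>j]\|,\qquad\xi_s=\|(x^s-\bar x)[<j]\|.$$

We prove by induction on $j=0,\dots,l$ that

$$\begin{aligned}&\|w^s\|\le C,\qquad w_i^s\ge C^{-1}\quad(i\in I_j), &&s\ge0,\\ &\|(x^s-\bar x)[j]\|\le C\exp(-\alpha\tau_s), &&s\ge2 .\end{aligned}\tag{19}$$

Let $y^s=x^s-\sigma_je$ and $a_s=k_s/(1+k_s\sigma_j)$. Then $a_s\ge\beta b_s$, and for $s\ge1$

$$w^{s-1}=w^s(e+a_sy^s),\qquad w^s-p\perp W_j .$$

If $j=0$, then $\xi_s=0$. If $j\ge1$, then $a_s\le Cb_s$, and the induction hypothesis bounds $\xi_s$. In both cases

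$$a_s\xi_s\le Cb_s\exp(-\alpha\tau_s),\qquad s\ge2 .\tag{20}$$

Comparison with an integral gives $\sum_sb_s\exp(-\alpha\tau_s)\le1/\alpha$ for every $\alpha>0$.

For $\lambda\in\Lambda_j$ let

$$K(\lambda,w)=\sum_i\left(\lambda_i\ln\frac{\lambda_i}{w_i}-\lambda_i+w_i\right),$$

where the sum runs over the levels $\ge j$ and $0\ln0=0$. Each term lies between $(\sqrt{\lambda_i}-\sqrt{w_i})^2$ and $(\lambda_i-w_i)^2/w_i$. In particular $\|w\|\le2K+2\|\lambda\|$ and $\|\lambda\|\le2K+2\|w\|$.

From $\ln(1+t)\le t$ we obtain

$$K(\lambda,w^{s-1})-K(\lambda,w^s)\ge a_s(w^s-\lambda,y^s).$$

Write $y^s=(\bar x-\sigma_je)+(x^s-\bar x)$. The first summand vanishes on level $j$ and is at least $\beta$ on the higher levels. By Lemma 2b), the second lies within $C\xi_s$ of $W_j$, and $w^s-\lambda\perp W_j$. Thus for $s\ge1$

$$K(\lambda,w^{s-1})-K(\lambda,w^s)\ge a_s\big(\beta\mu_s-C\xi_s\|w^s-\lambda\|\big).\tag{21}$$

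*Step 3: the first line of (19).* Fix $\lambda$ from Lemma 2a), and put $K_s=1+K(\lambda,w^s)$. For $j=0$, (21) gives $K_s\le K_0$. For $j\ge1$, (20) and (21) give

$$\big(1-Cb_s\exp(-\alpha\tau_s)\big)K_s\le K_{s-1},\qquad s\ge2 .$$

Choose $T\ge1$ with $C\exp(-\alpha T)\le1/2$. While $\tau_s\le T$, the numbers $K_s$ are bounded by (18). Every later step has $s\ge2$ and multiplies $K_{s-1}$ by at most $\exp(2Cb_s\exp(-\alpha\tau_s))$. The product of these factors is at most $\exp(2C/\alpha)$.

So $K_s\le C$ for all $s$. Since $\lambda$ is positive on $I_j$, the first line of (19) follows.

*Step 4: the second line of (19).* Let $V_s=\min\{K(\lambda,w^s):\lambda\in\Lambda_j\}$. By Step 3, the minimizers $\lambda^s$ satisfy $\|\lambda^s\|\le C$.

For $s\ge1$, the vector $w^s[j]$ violates the linear system defining $\Lambda_j$ by at most $C\mu_s$. By Hoffman's theorem [6], the distance to the solution set of a consistent linear system is at most a fixed multiple of the violation. So some $\lambda\in\Lambda_j$ lies within $C\mu_s$ of $w^s[j]$, and

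$$\mu_s\le V_s\le\mu_s+C\mu_s^2\le C\mu_s .$$

Applying (21) with $\lambda=\lambda^{s-1}$, we obtain

$$(1+\beta b_s)V_s\le V_{s-1}+Cb_s\exp(-\alpha\tau_s),\qquad s\ge2 .$$

Take $0<\alpha'<\min\{\alpha,\ln(1+\beta)\}$. Then $\exp(\alpha'b_s)\le1+\beta b_s$, so

$$\exp(\alpha'\tau_s)V_s\le\exp(\alpha'\tau_{s-1})V_{s-1}+Cb_s\exp(-(\alpha-\alpha')\tau_s).$$

Summation gives $\mu_s\le V_s\le C\exp(-\alpha'\tau_s)$.

For $s\ge2$ the vector $g=w^sy^s=(w^{s-1}-w^s)/a_s$ is orthogonal to $W_j$. Also $\|g[>j]\|\le C\mu_s$, because $x^s$ is bounded. Lemma 2c), with $f=x^s-\bar x$ and $\eta=0$, yields

$$\|(x^s-\bar x)[j]\|\le C(\xi_s+\mu_s).\tag{22}$$

This completes the induction.

*Step 5: conclusion.* Statement 1) is contained in (19). Statement 2) follows from it and Lemma 1b).

By (14), $\mu_s\le C\pi_j(s)/\pi_{j+1}(s)$ on level $j<l$, and $\mu_s=0$ on level $l$. Using (22) for $j=0,\dots,l$ in turn gives 3).

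To prove 4), note that (14) implies $1+k_sx_i^s\ge C^{-2}(1+k_s\sigma)$ for $i\in B$. So $x^s_B\ge0$ whenever $k_s$ exceeds some constant $k'$. By (19), $x_B^s\ge0$ also when $\tau_s$ exceeds some constant $T'$. In both cases (17) follows from (16) and Lemma 1c).

In the remaining case, $\tau_s\le T'$ and $k_t\le k'$ for all $t\le s$. Then $\pi_1(s)\le C$, and (17) follows from the boundedness of $x^s$. ∎

**Remark 3.** For a constant parameter $k$, the dual rate is exactly $(1+k\sigma)^{-1}$. For $k_s\uparrow\infty$, both errors decrease R-superlinearly. This extends the rates in Assertions 1 and 2 of [12] to every LP satisfying (4), with distances to the optimal sets in place of distances to the solutions.

## 5. Primal Newton MBF Method under Degeneracy

In this section we replace exact minimization by a single Newton step. Let $k$ be fixed, and let $x^s\in Q$, $z^s=e+kx^s>0$ and $u^s>0$. The full Newton step for $F(\cdot,u^s,k)$ on $Q$, together with the multipliers of its equality constraints, is the unique solution of the linear system

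$$x^{s+1}\in Q,\qquad u^{s+1}=\frac{u^s(2z^s-z^{s+1})}{(z^s)^2}\in p+W^\perp,\qquad z^{s+1}=e+kx^{s+1}.\tag{23}$$

We take this $u^{s+1}$ as the new vector of multipliers.

**Theorem 3.** Let (4) hold, $u^0>0$ and $k_0>0$. There are $s_0$ and $C$, depending only on the LP, $u^0$ and $k_0$, with the following property. For any fixed $k\ge k_0$, perform $s_0$ steps (13) and continue with steps (23). Then for all $s\ge s_0$ we have $z^s>0$, $0<u^s\in U$ and

$$\max\{\operatorname{dist}(x^s,X^*),\,d(u^s)\}\le C(1+k\sigma)^{-s}.$$

**Proof.** Put $\zeta_j=1+k\sigma_j$. There is $\rho<1$, independent of $k\ge k_0$, such that $\zeta_j/\zeta_{j+1}\le\rho$ for all $j<l$. Let $C_0$ be the constant of Theorem 2, and put

$$\delta^s=\frac{k(x^s-\bar x)}{e+k\bar x},\qquad\omega_i^s=(1+k\bar x_i)^su_i^s .$$

In these variables the update in (23) becomes

$$\omega^{s+1}=\omega^s(e-\nu^s),\qquad\nu^s=\frac{\delta^{s+1}+(\delta^s)^2}{(e+\delta^s)^2}.$$

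Suppose that $\|\delta^s\|\le1/2$ and $(2C_0)^{-1}\le\omega_i^s\le2C_0$ for all $i$. We apply Lemma 2c) to

$$f=k\zeta_j^{-1}(x^{s+1}-\bar x)\in W,\qquad g=\zeta_j^{\,s}(u^s-\zeta_ju^{s+1})\perp W_j .$$

We have $f[j]=\delta^{s+1}[j]$ and $\|f[<j]\|\le\|\delta^{s+1}[<j]\|$. On level $j$ we have $g_i=\omega^s_i\nu^s_i$. On a level $j'>j$,

$$g_i=(\zeta_j/\zeta_{j'})^s\,\omega_i^s\big(1-(\zeta_j/\zeta_{j'})(1-\nu_i^s)\big).$$

The lemma gives

$$\|\delta^{s+1}[j]\|\le C\Big(\|\delta^{s+1}[<j]\|+\|\delta^s[j]\|^2+(\zeta_j/\zeta_{j+1})^s(1+\|\delta^{s+1}\|)\Big),$$

where the last term is absent for $j=l$.

Combine these inequalities for $j=0,\dots,l$. For large $s$ the term $C\rho^s\|\delta^{s+1}\|$ can be absorbed on the left. This gives the first inequality below, and the case $j=0$ then gives the second:

$$\|\delta^{s+1}\|\le C_1(\|\delta^s\|^2+\rho^s),\qquad\|\delta_N^{s+1}\|\le C_1(\|\delta_N^s\|^2+\zeta_1^{-s}).\tag{24}$$

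Neither $C_1$ nor the threshold for $s$ depends on $k$.

By (16) there is $M\ge2C_1$, independent of $k$, such that the exact iterates with $s\ge2$ satisfy

$$\|\delta^s\|\le M\rho^{s-1},\qquad\|\delta_N^s\|\le M\zeta_1^{1-s}.\tag{25}$$

Choose $s_0\ge2$ beyond the threshold and so large that

$$M^2\rho^{s_0-2}\le1,\qquad\frac{8M\rho^{s_0-1}}{1-\rho}\le\frac12,\qquad M\rho^{s_0-1}\le\frac{k_0\sigma}{1+k_0\sigma}.$$

We argue by induction on $s\ge s_0$. By the first condition and $\zeta_1^{-1}\le\rho$, the inequalities (24) carry (25) from $s$ to $s+1$. By the second condition, $\|\delta^{s+1}\|\le1/2$ and $\sum_{t=s_0}^s\|\nu^t\|\le1/2$. So each $\omega_i^{s+1}$ is within a factor $2$ of $\omega_i^{s_0}$, and the induction continues. In particular $z^s$ and $u^s$ stay positive.

The third condition gives $x^s_B\ge0$. Finally, both $\|u_B^s\|$ and $\|x_N^s\|=k^{-1}\|\delta_N^s\|$ are at most $C\zeta_1^{-s}$. Lemma 1 completes the proof. ∎

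## 6. MBF for the Dual LP Problem

Fix $x'\in Q$. In terms of $r=p-A^Tv$, problem (3) is

$$\min\{(x',r)\mid r\in p+W^\perp,\ r\ge0\}.$$

This has the form (2) with $W$ and $W^\perp$ interchanged, and its dual optimal set is $X^*$. Minimizing its MBF means maximizing

$$(q,v)+k^{-1}\sum_iy_i\ln(kr_i+1),$$

which is the dual MBF of [12]. Hence we have the following.

**Assertion 1.** If $U^*$ is nonempty and bounded and $p\notin W^\perp$, then Theorems 1–3 hold for the dual MBF with the two problems interchanged. In particular, for all $y>0$ and $k>0$, the update $\hat y=y/(e+k\hat r)$ is primal feasible and

$$\operatorname{dist}(\hat y,X^*)\le \frac{\kappa}{k\sigma'}\operatorname{dist}(y,X^*),\qquad\sigma'=\max_{u\in U^*}\min_{i\in N}u_i .$$

## 7. Condition Numbers

By Theorem 1, the number $c$ in (6) is the exact condition number of the multiplier update. For integer data it is controlled by $A$ alone.

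**Assertion 2.** Let (4) hold, let $A$ and $q$ be integer, and let $\Delta$ be the largest absolute value of an $m\times m$ minor of $A$. Then $c\le n\Delta$.

**Proof.** Every elementary vector of $W^\perp$ is proportional to a row of $\operatorname{adj}(A')A$ for some basis matrix $A'$. So it is a positive multiple of a vector $g=A^Ty$ with $y$ integer and $|g_i|\le\Delta$.

For $u\in U$, take the nearest $u^*\in U^*$ and a conforming decomposition $u-u^*=\sum t_\nu g^\nu$ into such vectors, with $t_\nu>0$. Then $g_B^\nu\ge0$, and $g^\nu_B\ne0$ by the proof of Lemma 1b). So $(g^\nu,\bar x)=(y^\nu,q)$ is a positive integer. Therefore $G(u)\ge\sum t_\nu\ge d(u)/(n\Delta)$. ∎

Thus $k=2n\Delta$ at least halves the dual error at every step, for any positive start and any cost vector satisfying (4). For a totally unimodular $A$, the value $k=2n$ is enough.

No comparable bound holds for the constant in (17). Let $\epsilon=2^{-L}$, $M=\epsilon^{-4}$ and $p=0$, and let $Q\subset\mathbb R^6$ be the line

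$$x(t)=\big(1+\epsilon+t,\ 1+t,\ 1-t,\ 1-t,\ 1-M(t+\tfrac{\epsilon}{8}),\ 1+M(t+\tfrac{3\epsilon}{8})\big).$$

The input length is $O(L)$. The point $x(-\epsilon/4)$ shows that $N=\emptyset$ and $\sigma\ge1/2$. Hence $U^*=\{0\}$ and $c\le2$.

**Assertion 3.** For this LP, let $L$ be a sufficiently large integer and $u^0=e$. For every fixed $k$ with $1\le k\le2^{1/(20\epsilon)}$, method (13) has an iterate with $s>1/(5\epsilon)$ and $\operatorname{dist}(x^s,X^*)>1/(2k)$.

**Proof.** All implied constants in this proof are absolute. Put $a=k/(1+k)\in[1/2,1)$, $x^s=x(t_s)$, $w^s=(1+k)^su^s$ and

$$y^s=w^{s-1}/w^s=e+a(x^s-e)>0 .$$

For all $s\ge0$ we have $w_3^s=w_4^s$ and $w^s\in W^\perp$. So

$$f_s:=w_1^s+w_2^s-2w_3^s=M(w_5^s-w_6^s),\qquad f_0=0 .$$

Positivity of $y_5^s$ and $y_6^s$ gives $-\epsilon<t_s<-\epsilon/9$. Hence $w_1^s$ and $w_2^s$ lie between positive constants for $s\le5/\epsilon$. The ratio $r_s=w_2^s/w_1^s$ satisfies $r_0=1$ and $1+\epsilon/2\le r_s/r_{s-1}\le1+2\epsilon$. Substituting $w^{s-1}=w^sy^s$ in $f_{s-1}$, we obtain

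$$2a(w_1^s+w_2^s)(t_s-\bar t_s)=f_{s-1}-(1-at_s)f_s,\qquad\bar t_s=-\frac{\epsilon}{2(1+r_s)}.\tag{26}$$

First let $1\le s\le1/(5\epsilon)$. Then $r_s\le3/2$ and $-\epsilon/4\le\bar t_s\le-\epsilon/5$. We claim that $|t_s+\epsilon/4|\le\epsilon/16$, which implies $y_5^s,y_6^s\ge\epsilon^{-3}/32$.

For $s=1$, the number $f_1$ has the sign of $t_1+\epsilon/4$. By (26), $t_1$ lies between $-\epsilon/4$ and $\bar t_1=-\epsilon/4+O(\epsilon^2)$, and $f_1=O(\epsilon^2)$.

Let $s\ge2$, and suppose the claim holds before $s$. Then $w_5^{s-1},w_6^{s-1}\le(32\epsilon^3)^{s-1}$ and $f_{s-1}=O(\epsilon^2)$. If $t_s>-3\epsilon/16$, then $y_6^s\ge\epsilon^{-3}/32$, so $f_s\ge-O(\epsilon^2)$. The right side of (26) is then at most $O(\epsilon^2)$, whereas $t_s-\bar t_s\ge\epsilon/80$, a contradiction. The case $t_s<-5\epsilon/16$ is excluded in the same way, using $y^s_5$. The claim follows.

Let $S$ be the first index with $\min\{y_5^S,y_6^S\}<2$, or $S=\infty$ if there is none. Then $S>1/(5\epsilon)$, and $w_5^s,w_6^s\le2^{-s}$ for $s<S$. Moreover $S\le4/\epsilon$. Otherwise, at $s=4/\epsilon$ we would have $r_s\ge4$, and (26) would give $t_s\ge-\epsilon/10-o(\epsilon)$, contrary to $t_s<-\epsilon/9$.

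Suppose that all components of $x^S$ and $x^{S+1}$ are at least $-1/(2k)$. Then $y^S,y^{S+1}\ge e/(4k)$, so

$$|f_s|\le16k^2M2^{1-S}=o(\epsilon^2),\qquad s=S-1,\,S,\,S+1 .$$

By (26), $t_s=\bar t_s+o(\epsilon^2)$ for $s=S,S+1$. Since $\bar t_S\ge-\epsilon/4$, we have $y_6^S\ge2$, and therefore $y_5^S<2$. The growth of $r_s$ gives $t_{S+1}-t_S\ge\beta\epsilon^2$ for an absolute $\beta>0$. But then $y_5^{S+1}<2-aM\beta\epsilon^2<0$, which is impossible. So one of $x^S$, $x^{S+1}$ has a component below $-1/(2k)$. ∎

Taking $k=1$, we see that the constant in (17) is at least $\frac12(3/2)^{2^L/5}$. Also, the bound $\operatorname{dist}(x^s,X^*)\le2^{-s}$ can hold for all $s$ with a fixed $k\ge1$ only if $k$ has exponentially many digits.

## 8. Concluding Remarks

Under (4), the contraction factor $c/k$ of the multipliers needs neither nondegeneracy nor a good initial approximation.

A multiple primal solution destroys the one-step primal estimate. The primal rate along the trajectory survives for nondecreasing parameters, and the "hot start" survives for a fixed parameter. The price is in the constant: by Assertion 3, an iterate can be infeasible by $1/(2k)$ after exponentially many updates, even when $c\le2$.

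The constants of Theorems 2 and 3 are not explicit, and we have not bounded the work spent on the first $s_0$ minimizations. So these results describe the MBF method and do not give a new worst-case complexity bound for LP.

## References

1. Cominetti, R., San Martín, J., "Asymptotic Analysis of the Exponential Penalty Trajectory in Linear Programming", *Mathematical Programming* 67 (1994), pp. 169-187.
2. Cruz Neto, J.X., Ferreira, O.P., Iusem, A.N., Monteiro, R.D.C., "Dual Convergence of the Proximal Point Method with Bregman Distances for Linear Programming", *Optimization Methods and Software* 22 (2007), pp. 339-360.
3. Dikin, I.I., "On the Speed of an Iterative Process", *Upravlyaemye Sistemy* 12 (1974), pp. 54-60 (in Russian).
4. Ekbatani, F., Natura, B., Végh, L.A., "Circuit Imbalance Measures and Linear Programming", in *Surveys in Combinatorics 2022*, Cambridge University Press (2022).
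5. Goldman, A.J., Tucker, A.W., "Theory of Linear Programming", in *Linear Inequalities and Related Systems*, Princeton University Press (1956), pp. 53-97.
6. Hoffman, A.J., "On Approximate Solutions of Systems of Linear Inequalities", *J. Res. Nat. Bur. Standards* 49 (1952), pp. 263-265.
7. Iusem, A.N., Svaiter, B.F., Teboulle, M., "Entropy-Like Proximal Methods in Convex Programming", *Mathematics of Operations Research* 19 (1994), pp. 790-814.
8. Iusem, A.N., Teboulle, M., "Convergence Rate Analysis of Nonquadratic Proximal Methods for Convex and Linear Programming", *Mathematics of Operations Research* 20 (1995), pp. 657-677.
9. Jensen, D.L., Polyak, R.A., "The Convergence of a Modified Barrier Method for Convex Programming", *IBM J. Res. Develop.* 38 (1994), pp. 307-321.
10. Kohlberg, E., "On the Nucleolus of a Characteristic Function Game", *SIAM J. Appl. Math.* 20 (1971), pp. 62-66.
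11. Laude, E., "All Roads Lead to Rome: Path-Following Augmented Lagrangian Methods via Bregman Proximal Regularization", arXiv:2602.15710 (2026).
12. Polyak, R.A., "Modified Barrier Functions in Linear Programming", IBM T.J. Watson Research Center, Yorktown Heights, New York (1992).
13. Polyak, R.A., "Modified Barrier Functions (Theory and Methods)", *Mathematical Programming* 54 (1992), pp. 177-222.
14. Polyak, R.A., Griva, I., "Primal-Dual Nonlinear Rescaling Method for Convex Optimization", *J. Optim. Theory Appl.* 122 (2004), pp. 111-156.
15. Polyak, R.A., Teboulle, M., "Nonlinear Rescaling and Proximal-Like Methods in Convex Optimization", *Mathematical Programming* 76 (1997), pp. 265-284.
16. Powell, M.J.D., "Some Convergence Properties of the Modified Log Barrier Method for Linear Programming", *SIAM J. Optimization* 5 (1995), pp. 695-739.
17. Rockafellar, R.T., "The Elementary Vectors of a Subspace of $R^N$", in *Combinatorial Mathematics and Its Applications*, University of North Carolina Press (1969), pp. 104-127.
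18. Tseng, P., Bertsekas, D.P., "On the Convergence of the Exponential Multiplier Method for Convex Programming", *Mathematical Programming* 60 (1993), pp. 1-19.
19. Vavasis, S.A., Ye, Y., "A Primal-Dual Interior Point Method Whose Running Time Depends Only on the Constraint Matrix", *Mathematical Programming* 74 (1996), pp. 79-120.
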